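# Almost-Sure Passage Through Lane-Free Bottlenecks: The Least Dimension of the Upstream Halting Set under Continuous Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Automated vehicles that never collide may still come to a halt in front of a bottleneck. This paper determines how small the set of initial states leading to a halt can be made. We consider finitely many vehicles with bicycle kinematics, a common speed set-point, and individual corridors that are straight outside a bounded stretch of road. The vehicles start upstream of that stretch, with a safety margin. Let $m+1$ be the size of the smallest row of vehicles that can arrive side by side but does not fit through side by side. We construct an explicit decentralized, locally Lipschitz cruise controller with bounded acceleration and steering angle. It avoids collisions, and all speeds converge to the set-point outside a set of initial states of codimension at least $m$. Conversely, no safe decentralized controller whose solutions depend continuously on the initial state achieves a larger codimension for all sub-fleets. For such controllers and initial states, halting can therefore always be confined to a null set, and it can be eliminated if and only if no such row exists.

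## 1. Introduction

A controller for a group of vehicles must keep them apart, and it must also let them advance. The two requirements conflict wherever the available space shrinks. The conflict is particularly hard on highways, where vehicles cannot reverse and each of them observes only its surroundings.

For lane-free traffic [15], decentralized cruise controllers meeting both requirements are known on straight roads of constant width [8]. Karafyllis, Theodosis and Papageorgiou [9] allowed each vehicle its own curved corridor, which covers narrowings, on-ramps, off-ramps and weaving sections (see also the survey [10]). They proved that the closed loop is forward complete, and hence collision-free. They also observed that speeds can tend to zero. On the basis of simulations they suggested that this happens only on a null set of initial conditions, and they left open the problem of finding criteria for it.

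Deadlock has been studied widely in robotics. Existing approaches include (i) the analysis of undesired equilibria of barrier-function controllers [6], [7]; (ii) assigned priorities or yielding preferences [5], [16]; and (iii) decentralized symmetry breaking [3], [17]. Two recent results are especially close to the present work. The locally Lipschitz controller of [16] respects input bounds and excludes deadlock, but it is centralized and the robots follow fixed straight paths. The controller of [17] is decentralized and gives liveness for generic conflicts among any number of agents, but the paths are prescribed and cross at angles bounded away from zero. Neither covers a road on which vehicles must rearrange themselves laterally. To our knowledge, the optimal size of the exceptional set has not been determined for such roads.

Here we determine it for corridors that are straight outside a bounded interval, a common speed set-point, and upstream initial states with a safety margin. The answer is a number $m\in\{1,2,\dots\}\cup\{+\infty\}$ that can be read off from the corridors.

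- Under every safe, continuous, decentralized strategy, some sub-fleet halts on a set of codimension at most $m$ (Theorem 1). At a narrowing of a common road with identical vehicles, the same holds for the whole fleet, even under centralized control.
- An explicit static decentralized feedback confines halting to codimension at least $m$ for every sub-fleet (Theorem 2). Outside the halting set, speeds stay bounded away from zero and converge to the set-point.
- This feedback needs no communication. Its input bounds, clearance and sensing range can be chosen independently of the number of vehicles, if there are finitely many vehicle types.
- If one gain is large compared with the fleet size, the fleet is released essentially at the single-file rate or faster, outside a set whose measure is bounded explicitly (Theorem 3).

Thus the null-set property suggested in [9] can be achieved by design, for upstream initial states, on all these roads. We do not claim it for the controller of [9] itself.

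Several ingredients have a history. That a continuous device cannot always decide in bounded time is the arbiter problem [12], [13]. Topological obstructions to global navigation go back to [11]. Alpert, Kahle and MacPherson [1] showed that the configuration space of disks in a strip is governed by the number of disks that fit on a vertical line. They separate groups longitudinally while adjusting them laterally, and they construct tori of orbiting disks. We use both ideas. Look-ahead points are standard for nonholonomic vehicles [14], and our barrier potential is of the kind used in [8], [9].

Section 2 defines $m$ and proves the lower bound. Section 3 gives the controller and its properties, and Section 4 works out examples. Section 5 contains the remaining proofs, and Section 6 concludes.

**Notation.**

* $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a finite set. For $s\in\mathbb R$, we write $s^\pm=\max\{\pm s,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$.
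* $x_{(1)}\ge x_{(2)}\ge\cdots$ are the components of a vector $x$ in decreasing order.
* $\mathcal H^d$ is $d$-dimensional Hausdorff measure, and $\dim$ is Hausdorff dimension, with $\dim\emptyset=-\infty$.
* $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. A minimum over the empty set equals $+\infty$.

## 2. A Geometric Obstruction to the Elimination of Halting

As in [9], vehicles $i=1,\dots,n$, with $n\ge2$, obey

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i. \tag{2.1}$$

The inputs are $u_i$ and $F_i$. The steering angle of a vehicle of length $l_i$ is $\arctan(l_iu_i/v_i)$. The speed limit $v_{\max}$, the orientation limit $\varphi\in(0,\pi/2)$ and the common set-point $v^*$ satisfy $0<v^*<v_{\max}\cos\varphi$.

Vehicle $i$ is confined to the corridor $\alpha_i(x)<y<\beta_i(x)$. The functions $\alpha_i<\beta_i$ are $C^1$ and are constant on each side of some bounded interval. Their slopes are bounded in absolute value by a constant $\Gamma<\tan\varphi$.

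Distances are measured by $d_{ij}=((x_i-x_j)^2+p(y_i-y_j)^2)^{1/2}$, with one constant $p>0$. The safety distances $L_{ij}=L_{ji}>0$ satisfy the triangle inequality. We rescale the lateral direction by

$$Y_i=\sqrt p\,y_i,\qquad A_i=\sqrt p\,\alpha_i,\qquad B_i=\sqrt p\,\beta_i,\qquad z_i=(x_i,Y_i),$$

so that $d_{ij}=|z_i-z_j|$. The values of $A_i,B_i$ near $-\infty$ are denoted by $A_i^0,B_i^0$.

A *sub-fleet* is a non-empty set $I\subseteq\{1,\dots,n\}$. Its state $w=(x_i,y_i,\theta_i,v_i)_{i\in I}$ must remain in

$$\Omega_I=\left\{w\in\mathbb R^{4|I|}:\ A_i(x_i)<Y_i<B_i(x_i),\ 0<v_i<v_{\max},\ |\theta_i|<\varphi,\ d_{ij}>L_{ij}\ (i\ne j)\right\}.$$

**Definition 1.** An ordered tuple $\sigma=(i_0,\dots,i_k)$, $k\ge0$, of distinct vehicles is a *row* if there are numbers $Y_r\in(A^0_{i_r},B^0_{i_r})$ with $Y_r-Y_{r-1}>L_{i_{r-1}i_r}$ for $r=1,\dots,k$. Its *length* and its *gap* are

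$$\ell(\sigma)=\sum_{r=1}^kL_{i_{r-1}i_r},\qquad g(\sigma)=\operatorname{dist}\big(\{(x,Y):Y\le A_{i_0}(x)\},\ \{(x,Y):Y\ge B_{i_k}(x)\}\big).$$

The row is *blocked* if $g(\sigma)\le\ell(\sigma)$. We set

$$m=\min\{k:\ \text{some row with } k+1 \text{ entries is blocked}\}. \tag{2.2}$$

The distance $g(\sigma)$ is attained. A single vehicle is never blocked, so $m\ge1$.

We next describe the initial states. Let $M$ be an upper bound for the number of entries of a row. Fix a margin $\varepsilon>0$ so small that:

**(E1)** $g(\sigma)>\ell(\sigma)+(2M+2)\varepsilon$ for every row that is not blocked.

**(E2)** Every row can be realized with $A^0_{i_r}+2\varepsilon<Y_r<B^0_{i_r}-2\varepsilon$ and $Y_r-Y_{r-1}>L_{i_{r-1}i_r}+4\varepsilon$.

Fix any $\tau>0$ and $\kappa\in(\Gamma,\tan\varphi]$, and put

$$h=\frac{\varepsilon}{4\kappa\sqrt p},\qquad \Lambda=\max_{i\neq j}L_{ij}+5\varepsilon.$$

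With $\nu_i=v_i\cos\theta_i$ and $q_i=\tan\theta_i$, define the *look-ahead point* $\zeta_i=(\xi_i,\eta_i)$ by

$$\xi_i=x_i+\tau(\nu_i-v^*),\qquad \eta_i=Y_i+\sqrt p\,h\,q_i. \tag{2.3}$$

The origin is placed so that all corridors are constant on $(-\infty,S]$. The number $S\ge\tau v_{\max}$ is arbitrary in this section and is specified in Section 3.

The set $\mathcal D_I$ of *upstream states* consists of all $w\in\Omega_I$ such that, for all distinct $i,j\in I$,

$$\xi_i<0,\qquad |q_i|<\kappa,\qquad A_i^0+2\varepsilon<\eta_i<B_i^0-2\varepsilon, \tag{2.4}$$

$$|(a,\eta_j-\eta_i)|>L_{ij}+4\varepsilon\quad\text{for every } a \text{ between } x_j-x_i \text{ and } \xi_j-\xi_i, \text{ inclusive}. \tag{2.5}$$

Condition (2.4) is also imposed when $|I|=1$. The set $\mathcal D_I$ is open, and (2.5) provides room for braking.

**Definition 2.** A *safe continuous strategy* assigns to every sub-fleet $I$ and every $w_0\in\mathcal D_I$ a solution of (2.1), for some inputs, which starts at $w_0$, stays in $\Omega_I$ for all $t\ge0$, and is jointly continuous in $(t,w_0)$.

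The strategy is *local* if there is $\lambda>0$ with the following property. Whenever $J\subset I$ and $|x_i-x_j|>\lambda$ on $[0,t]$ for all $j\in J$ and $i\in I\setminus J$, the vehicles of $J$ move on $[0,t]$ as they would alone.

The *halting set* $Z_I$ is the set of $w_0\in\mathcal D_I$ for which some $x_i(t)$ remains bounded.

**Theorem 1:** *Let $m<+\infty$, let $\sigma$ be a blocked row with $m+1$ entries, and consider a safe continuous strategy.*

*(a) If the strategy is local, then some sub-fleet $I$ consisting of vehicles of $\sigma$ satisfies $\mathcal H^{3|I|+1}(Z_I)>0$. In particular, $\dim Z_I\ge4|I|-m$.*

*(b) Suppose that the intervals $(A_i^0,B_i^0)$, $i\in\sigma$, share an interval longer than $m\Lambda+4\varepsilon$. Then, whether or not the strategy is local, $\mathcal H^{4|I|-m}(Z_I)>0$ for every $I$ containing the vehicles of $\sigma$.*

**Discussion of Theorem 1:**

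- No input bounds are assumed. The strategy may be time-varying, have internal states, or use communication. The controller of [9] is a local strategy whenever its closed loop is locally Lipschitz.
- Sub-fleets appear because a vehicle with a finite sensing range does not know who else is on the road. Section 4.2 shows that locality cannot be dropped from (a).

**Proof of Theorem 1:** Relabel the vehicles so that $\sigma=(0,\dots,m)$.

*Step 1: A forbidden alignment.* Let $P\in\{Y\le A_0(x)\}$ and $Q\in\{Y\ge B_m(x)\}$ satisfy $|P-Q|=g(\sigma)$. If $P=Q$, let $\psi\equiv P_x$. Otherwise $Q-P$ is an outer normal to the region below the $C^1$ graph of $A_0$, so $Q_Y>P_Y$. In that case let $\psi(Y)$ equal $P_x$ for $Y\le P_Y$, equal $Q_x$ for $Y\ge Q_Y$, and be affine in between.

No safe state satisfies

$$x_r=\psi(Y_r)\quad(r=0,\dots,m),\qquad Y_0<\dots<Y_m. \tag{2.6}$$

Indeed, the corridor constraints would give $Y_0>P_Y$ and $Y_m<Q_Y$. This is impossible if $P=Q$. If $P\ne Q$, the vehicles lie in order on the segment $PQ$, and so $\ell(\sigma)<|P-Q|$, although $\sigma$ is blocked.

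Put $\tilde x_r=x_r-\psi(Y_r)$ and $G=\min_{0\le r\le m}\tilde x_r$. For $r=1,\dots,m$, let $\vartheta_r$ be the angle from the upward vertical to the non-zero vector $(\tilde x_r-\tilde x_{r-1},Y_r-Y_{r-1})$. Write $\vartheta=(\vartheta_1,\dots,\vartheta_m)\in\mathbb T^m$. The impossibility of (2.6) says that $\vartheta=0$ and $G=0$ never hold together.

*Step 2: A degree principle.* Let $K$ be $\mathbb T^m$ or the closure of a bounded open subset of $\mathbb R^m$. Consider a continuous family of upstream states indexed by $K$, so that $\vartheta$ and $G$ become continuous functions on $K\times[0,T]$. The following conditions cannot all hold:

1. $G<0$ at $t=0$, and $G>0$ at $t=T$.
2. $G>0$ at every point of $\partial K\times[0,T]$ where $\vartheta=0$.
3. $\vartheta(\cdot,0)$ has non-zero degree over $0$.

If they did, Step 1 would make $\{\vartheta=0,\ G<0\}$ a compact subset of the relatively open set $\{G<0\}\cap(\operatorname{int}K\times[0,T])$. By homotopy invariance of the local degree [4], the degree of $\vartheta(\cdot,t)$ on the time-$t$ section of this open set would not depend on $t$. But the section is $\operatorname{int}K$ at $t=0$ and is empty at $t=T$.

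We also use the following consequence of continuity and of $\dot x_i>0$. For each compact subset of $\mathcal D_I\setminus Z_I$, there is a time after which all solutions starting in it have $x_i>\sup\psi$ for all $i\in I$.

*Step 3: Proof of (a).* Suppose that $\mathcal H^{3|I|+1}(Z_I)=0$ for every sub-fleet $I\subseteq\{0,\dots,m\}$. The Lipschitz map

$$w\mapsto\big((y_i,\theta_i,v_i)_{i\in I},\ \max_{i\in I}x_i\big)\in\mathbb R^{3|I|+1}$$

then sends $Z_I$ to a null set.

By (E2) and the triangle inequality for $L_{ij}$, there is a non-empty open set of values $((y_r,\theta_r,v_r)_{r=0}^m,\bar x)$ with three properties: $Y_0<\dots<Y_m$; $\bar x<\inf\psi$; and every choice of positions $x_r\le\bar x$ gives an upstream state. Choose values in this set whose projections avoid all the null sets above, and keep them fixed. Then no sub-fleet halts when its foremost vehicle starts at $\bar x$.

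We define numbers $R_j,T_j$ recursively. Given $R_1,\dots,R_{j-1}$, consider for $|I|=j$ the compact sets

$$K_I=\{x\in\mathbb R^I:\ x_{(1)}=\bar x,\ \ x_{(r)}-x_{(r+1)}\le R_r\ \text{ for } r<j\}.$$

Choose $T_j$ such that every solution starting in one of these sets has all $x_i>\sup\psi$ at time $T_j$. With $\operatorname{osc}\psi=\sup\psi-\inf\psi$, put

$$R_j=\lambda+v_{\max}T_j+\operatorname{osc}\psi+1.$$

Let $K=K_{\{0,\dots,m\}}$, with coordinates $x_r-x_{r-1}$, $r=1,\dots,m$, and let $T=T_{m+1}$. Condition 1 holds.

At a boundary point of $K$ we have $x_{(j)}-x_{(j+1)}=R_j$ for some $j$. On $[0,T_j]$ the first $j$ vehicles stay more than $\lambda+\operatorname{osc}\psi$ ahead of the others. Hence $\vartheta\ne0$ on this interval, and the first $j$ vehicles move as they would alone. They therefore have $\tilde x_r>0$ for all $t\ge T_j$. Since $\vartheta=0$ makes all $\tilde x_r$ equal, condition 2 holds.

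At $t=0$ we have $\vartheta_r=\arctan((\tilde x_r-\tilde x_{r-1})/(Y_r-Y_{r-1}))$, an increasing function of the $r$-th coordinate alone. The unique zero is interior to $K$, because $R_j>\operatorname{osc}\psi$ for all $j$. Thus condition 3 holds, contradicting Step 2.

*Step 4: Proof of (b).* We use a torus of orbiting vehicles, as in [1]. Fix a point $o_m$ far upstream, at the middle of the common interval. For unit vectors $e=(e_1,\dots,e_m)\in\mathbb T^m$, set

$$o_{r-1}=o_r-\tfrac{\Lambda}{2}e_r,\qquad z_r=o_r+\tfrac{r\Lambda}{2}e_r\quad(r=m,\dots,1),\qquad z_0=o_0.$$

Induction gives $|z_s-o_r|\le r\Lambda/2$ for $s\le r$. Consequently,

$$(z_r-z_s)\cdot e_r\ge\Lambda\quad\text{for } s<r. \tag{2.7}$$

Place the other vehicles of $I$ far apart, further upstream, in the middle of their corridors. Give all vehicles $\theta_i=0$ and $v_i=v^*$. This defines a smooth map $\Upsilon:\mathbb T^m\to\mathcal D_I$.

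For all $b$ in a small ball of $\mathbb R^{4|I|}$, the family $\Upsilon+b$ lies in $\mathcal D_I$ and has $G<0$. Its map $\vartheta(\cdot,0)$ is homotopic to the identity. To see this, deform $b$ to $0$, then $\psi$ to $0$, and then $z_r-z_{r-1}$ linearly to $e_r$, using (2.7). By Step 2, every such family meets $Z_I$.

Thus the Lipschitz map $(w,e)\mapsto w-\Upsilon(e)$ sends $Z_I\times\mathbb T^m$ onto a set containing a ball. The product of $\mathbb T^m$ with a set of diameter at most $\delta<1$ can be covered by $O(\delta^{-m})$ sets of diameter $O(\delta)$. Hence $\mathcal H^{4|I|-m}(Z_I)=0$ would force this ball to have zero volume. ◁

## 3. Decentralized Cruise Controllers with a Halting Set of Least Dimension

The controller regulates speeds up to a *gate* at $\xi=0$. Beyond the gate, the look-ahead points keep their longitudinal offsets, and a potential rearranges them laterally.

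**Location of the gate.** Choose $S_0\ge\varepsilon+M\Lambda$ so large that $\delta_0=v_{\max}\exp(-(S_0-\varepsilon)/(\tau v^*))$ satisfies

$$\tau\delta_0(1+\sqrt p\,\Gamma)\le\frac\varepsilon4,\qquad \kappa(v^*-\delta_0)>\Gamma v^*,\qquad v^*+\delta_0<v_{\max}\cos\varphi. \tag{3.1}$$

Put

$$S_1=S_0+\Lambda+\tau v_{\max},\qquad S=S_1+(M+1)\Lambda+\tau v_{\max}. \tag{3.2}$$

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, with $\chi=0$ on $(-\infty,S_1]$ and $\chi=1$ on $[S_1+\Lambda,+\infty)$.

**Speed command.** Let $\mathcal B$ be the set of all ordered $(m+1)$-tuples of distinct vehicles, with $\mathcal B=\emptyset$ if $m=+\infty$. A *pattern* is either an unordered pair of vehicles or a member of $\mathcal B$. With $\hat L_{ij}=L_{ij}+2\varepsilon$, define

$$\Pi_{\{i,j\}}=\max\{0,\ |\xi_i-\xi_j|-\hat L_{ij},\ |\eta_i-\eta_j|-\hat L_{ij}\}, \tag{3.3}$$

$$\Pi_{(i_0,\dots,i_m)}=\max_{1\le r\le m}\max\{0,\ |\xi_{i_r}-\xi_{i_{r-1}}|-\hat L_{i_{r-1}i_r},\ \hat L_{i_{r-1}i_r}-(\eta_{i_r}-\eta_{i_{r-1}})\}. \tag{3.4}$$

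The first expression vanishes when two vehicles are close in both directions. The second vanishes when $m+1$ vehicles form a chain across the road. A *link* of a pattern is the pair itself, or two consecutive entries of the tuple. Its *span* is the corresponding distance $|\xi_i-\xi_j|$.

Let

$$C_{ij}=\{(a,b)\in\mathbb R^2:\ a\ge\varepsilon,\ a^2+b^2\le(L_{ij}+4\varepsilon)^2\}.$$

For a gain $c\ge1$ and $\mu=v^*/\varepsilon$, define

$$D_i=\min\Big\{\min_{j\ne i}\operatorname{dist}(\zeta_j-\zeta_i,C_{ij}),\ \ \min_{\pi\ni i}\big[\xi_i^-+\Pi_\pi+c\,(\xi_i-\min_{j\in\pi}\xi_j)\big]\Big\}, \tag{3.5}$$

$$a_i(\xi,\eta)=\min\{v^*,\ \mu(\xi_i^++D_i)\}. \tag{3.6}$$

Here $\pi$ ranges over patterns, and only the vehicles of the sub-fleet that is present are used. We call the two kinds of terms in (3.5) *following terms* and *pattern terms*.

**Lateral force.** Let $V:(\varepsilon,+\infty)\to[0,+\infty)$ be $C^2$ and non-increasing, with $V(d)\to+\infty$ as $d\to\varepsilon^+$ and $V(d)=0$ for $d\ge2\varepsilon$. Define

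$$H=\sum_{i<j}V(|\zeta_i-\zeta_j|-L_{ij})+\sum_i\big[V(\eta_i-A_i(\xi_i))+V(B_i(\xi_i)-\eta_i)\big],\qquad f_i=-\frac{\partial H}{\partial\eta_i}. \tag{3.7}$$

**Feedback law.** The cruise controller is

$$u_i=\frac{\nu_i\cos^2\theta_i}{h}\big(\kappa\chi(\xi_i)\operatorname{sat}(f_i)-q_i\big),\qquad F_i=\frac{a_i-\nu_i}{\tau\cos\theta_i}+v_iq_iu_i. \tag{3.8}$$

It is locally Lipschitz on the open set $O_I$ of states in $\Omega_I$ for which all $|q_i|<\kappa$ and all arguments of $V$ in (3.7) exceed $\varepsilon$. Note that $\mathcal D_I\subseteq O_I$. Substitution into (2.1) and (2.3) gives

$$\begin{aligned}\dot\xi_i&=a_i, & \tau\dot\nu_i&=a_i-\nu_i,\\ \dot\eta_i&=\sqrt p\,\kappa\,\nu_i\,\chi(\xi_i)\operatorname{sat}(f_i),\qquad & h\dot q_i&=\nu_i\big(\kappa\chi(\xi_i)\operatorname{sat}(f_i)-q_i\big).\end{aligned} \tag{3.9}$$

**Discussion of the cruise controller (3.8):**

(i) A term of (3.5) matters only when it is smaller than $\varepsilon$. Therefore a vehicle uses only its own state and corridor, the design constants, and the relative positions and velocities of vehicles within longitudinal distance $\lambda=M\Lambda+\tau v_{\max}$. It does not need their corridors.

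(ii) The gate holds back the rearmost member of every pattern with $\Pi_\pi=0$. The term containing $c$ releases the other members and amplifies differences in their positions.

**Theorem 2:** *For every sub-fleet $I$ and every $w_0\in\mathcal D_I$, the closed loop (2.1), (3.8) has a unique solution, which remains in $O_I$ for all $t\ge0$. Moreover:*

*(a) For all $t\ge0$, we have $d_{ij}\ge L_{ij}+\varepsilon/4$ and*

$$|\ddot x_i|\le\frac{v_{\max}}\tau,\qquad |u_i|\le\frac{2\kappa}{h}v_i,\qquad |F_i|\le\frac{v_{\max}}{\tau\cos\varphi}+\frac{2\kappa^2v_{\max}^2}{h}. \tag{3.10}$$

*(b) The halting set $Z_I$ is empty if $|I|\le m$. Otherwise it is relatively closed in $\mathcal D_I$ and satisfies $\dim Z_I\le4|I|-m$.*

*(c) If $w_0\notin Z_I$, then for every $i\in I$*

$$\inf_{t\ge0}v_i(t)>0,\qquad \lim_{t\to+\infty}v_i(t)=v^*,\qquad \lim_{t\to+\infty}\theta_i(t)=0.$$

*If $w_0\in Z_I$, then some speed tends to zero.*

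The closed loop is a local safe continuous strategy. Theorems 1 and 2 therefore give the exact answer.

**Corollary:** *The maximum of $\min_I(4|I|-\dim Z_I)$ over all local safe continuous strategies equals $m$. In particular, there is such a strategy under which no sub-fleet ever halts from an upstream state if and only if no row is blocked.*

**Discussion of Theorem 2:**

(i) No genericity assumption is made on the road. Any prescribed positive bound on $|\ddot x_i|$ can be met by increasing $\tau$. The price is more braking room in (2.5) and a gate further upstream. The bound on $u_i/v_i$ keeps the steering angle away from $\pm\pi/2$, even at low speed.

(ii) Suppose that corridors and safety distances come from a fixed finite list of vehicle types. Then there are only finitely many kinds of rows. Consequently $\varepsilon$, $S$, $\lambda$ and the bounds (3.10) can be chosen independently of $n$.

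(iii) The margins can be made arbitrarily small, at the price of larger input bounds. Take $\kappa=\tan\varphi$ and let $\varepsilon,\tau\to0$ with $\tau/\varepsilon$ bounded. Then $S_0=\varepsilon+M\Lambda$ eventually satisfies (3.1). Hence $\mathcal D_I$ eventually contains any given compact subset of $\Omega_I$ whose vehicles are more than $(2M+2)\max L_{ij}$ upstream of the first change of a corridor.

The next result estimates the time needed to pass the gate. The bounds (3.10) do not involve the gain $c$.

**Theorem 3:** *Consider the whole fleet under (3.8), and fix the initial values of $y_i,\theta_i,v_i$. Let $X,s>0$ and $T=s+(X+n\Lambda)/v^*$. Let $E\subset\mathbb R^n$ be the set of initial longitudinal positions for which the state is upstream, $\min_i\xi_i(0)\ge-X$, and $\min_i\xi_i(T)\le\varepsilon$. Then*

$$\operatorname{vol}(E)\le(X+v^*T)^n\exp\big(-\mu(cs-2nT)\big). \tag{3.11}$$

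**Discussion of Theorem 3:** The time $X/v^*$ is the free travel time to the gate. The time $n\Lambda/v^*$ is what a single file with spacing $\Lambda$ needs to pass it. For any extra delay $s>0$, the exceptional volume tends to zero as $c\to+\infty$. The estimate is informative only for $c>2nT/s$, whereas Theorem 2 holds for every $c\ge1$.

## 4. Illustrative Examples

### 4.1. Narrowing of a Common Road

Let all vehicles share one corridor and one safety distance $L$. Let $W$ be the scaled upstream width, and $g$ the least distance between the scaled boundaries. Rows with $k+1\le n$ entries exist exactly when $kL<W$, and they are blocked exactly when $kL\ge g$. Hence

$$m=\lceil g/L\rceil\quad\text{if }\ \lceil g/L\rceil<\min\{n,W/L\},\qquad m=+\infty\quad\text{otherwise}.$$

When $m$ is finite, Theorem 1(b) applies for small $\varepsilon$. The least dimension of the halting set of the whole fleet is then $4n-m$, for centralized and decentralized strategies alike.

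The narrowing simulated in [9, Section 4.3] has $n=50$, $L=6$ and $p=4.25$, and the width falls from $14.4$ to $7.2$. If both boundaries move monotonically inward, then $W\approx29.7$, $g\approx14.8$ and $m=3$. Every safe continuous strategy on that road has a halting set of dimension at least $197$ in $\mathbb R^{200}$, and (3.8) attains $197$.

### 4.2. On-Ramp

Consider two vehicles whose scaled upstream corridors are more than $\Lambda$ apart. Suppose that these merge into a common corridor too narrow for both vehicles side by side. Then $m=1$, so every local safe continuous strategy has halting states.

A non-local strategy avoids them. Replace (3.6) by

$$a_1=v^*,\qquad a_2=\min\{v^*,\ \mu(|\xi_2|+(\xi_1-\Lambda)^+)\},$$

and let a lone vehicle use $a_i=v^*$. Vehicle 2 cannot reach the gate before $\xi_1=\Lambda$, and both vehicles always pass. The conclusions of Lemma 1 below remain true, so the proof of safety is unchanged. Here the obstruction comes entirely from the finite sensing range.

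### 4.3. Off-Ramps and Weaving

Suppose that $(i,j)$ is a row and that $B_j(x)\le A_i(x)+L_{ij}$ for some $x$. This occurs whenever an exiting vehicle can arrive on the wrong side of a through vehicle. Then $m=1$, however wide the road is. Passage from almost every upstream state is possible, but passage from all of them is not possible with a local safe continuous strategy.

## 5. Proofs

In the first two lemmas, $w(t)$, $t\in[0,t_{\max})$, is the maximal solution in $O_I$ that starts at $w_0\in\mathcal D_I$. We write $\eta^0=\eta(0)$.

**Lemma 1:** *(a) Each $\xi_i$ is non-decreasing, and $\dot\xi_i=v^*$ when $\xi_i\ge\varepsilon$. We have $\eta_i=\eta_i^0$ while $\xi_i\le S_1$, and $|\nu_i-v^*|\le\delta_0$ when $\xi_i\ge S_0$. At all times, $a_i(\xi,\eta)=a_i(\xi,\eta^0)$.*

*(b) While $\xi_i,\xi_j\le S_1$, we have $|\zeta_i-\zeta_j|\ge L_{ij}+3\varepsilon$ and $d_{ij}\ge L_{ij}+2\varepsilon$.*

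*(c) If all members of a pattern $\pi$ have $\xi_i(t)\ge0$, then $\Pi_\pi(\xi(t),\eta^0)>0$.*

**Proof of Lemma 1:** (a) The first assertions follow from (3.6) and (3.9). Travelling from $\xi_i=\varepsilon$ to $\xi_i=S_0$ takes time $(S_0-\varepsilon)/v^*$, and from the start of that interval $\tau\dot\nu_i=v^*-\nu_i$. This gives the bound $\delta_0$.

The last assertion is clear if $\xi_i\ge\varepsilon$. Suppose $\xi_i<\varepsilon$. A term of (3.5) that involves a vehicle with $\xi_j>S_1$ contains a longitudinal separation greater than $\Lambda$, either between $i$ and $j$ or along a link. It is therefore at least $\varepsilon$ for all values of $\eta$, and it does not affect $a_i$.

(b) In this range $b=\eta_j-\eta_i$ is constant, and $|Y_j-Y_i-b|\le\varepsilon/2$. The claim is immediate if $|b|\ge L_{ij}+3\varepsilon$. Otherwise set

$$\gamma=\sqrt{(L_{ij}+4\varepsilon)^2-b^2}>\varepsilon,$$

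so that $(\gamma,b)\in C_{ij}$. By (2.5), we may label the two vehicles so that $\Delta\xi=\xi_j-\xi_i$ and $\Delta x=x_j-x_i$ both exceed $\gamma$ initially. As long as $\Delta\xi\ge\gamma$,

$$a_i\le\min\{v^*,\mu(\xi_i^++\Delta\xi-\gamma)\},\qquad a_j\ge\min\{v^*,\mu\xi_i^+\}.$$

Thus $\frac{d}{dt}(\Delta\xi-\gamma)\ge-\mu(\Delta\xi-\gamma)$, and $\Delta\xi>\gamma$ persists. Since $\tau\frac d{dt}\Delta x=\Delta\xi-\Delta x$, the inequality $\Delta x>\gamma$ persists too. Both claims follow.

(c) Suppose that $\min_{i\in\pi}\xi_i(t_1)\ge0$ and $\Pi_\pi(\xi(t_1),\eta^0)=0$. Put $R=-\min_{i\in\pi}\xi_i$, and let $t_0\in(0,t_1]$ be its first zero. Choose $t'<t_0$ with $0<R(t')\le\varepsilon$.

During $[t',t_1]$, a link with span greater than $\hat L_{ij}$ has its front member beyond $\varepsilon$. That member has the maximal command $v^*$, so the span cannot decrease. No span exceeds $\hat L_{ij}$ at $t_1$, so none does on $[t',t_1]$. Therefore $\Pi_\pi(\xi,\eta^0)=0$ on this interval.

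On $[t',t_0)$, a rearmost member of $\pi$ consequently has $a_i\le\mu R$. Hence $\dot R\ge-\mu R$ almost everywhere, which contradicts $R(t_0)=0$. □

The next estimate plays the role of the relaxed Lyapunov-like condition of [9]: $H$ may grow, but it cannot blow up.

**Lemma 2:** *There is a constant $C$, depending on the solution, such that $\dot H\le C$ on $[0,t_{\max})$.*

**Proof of Lemma 2:** Call a term of (3.7) *active* if its argument is below $2\varepsilon$. By Lemma 1(b), one member of an active pair is beyond $S_1$. Both members are then beyond $\varepsilon$, so their offset $\xi_i-\xi_j$ is constant. Put

$$\omega_i^A=-V'(\eta_i-A_i(\xi_i))\ge0,\qquad \omega_i^B=-V'(B_i(\xi_i)-\eta_i)\ge0.$$

The corridors are constant up to $S$, so

$$\dot H=-\sqrt p\,\kappa\sum_i\nu_i\chi(\xi_i)f_i\operatorname{sat}(f_i)+v^*\sum_{\xi_i>S}\big(\omega_i^AA_i'(\xi_i)-\omega_i^BB_i'(\xi_i)\big). \tag{5.1}$$

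We will bound the second sum by the first.

Call a pair *tight* if $\xi_i,\xi_j\ge\varepsilon$ and $|\xi_i-\xi_j|\le L_{ij}+\varepsilon$. An active pair that is not tight has a constant offset greater than $L_{ij}+\varepsilon$. The forces of all such pairs are therefore bounded along the solution.

For a tight pair, $\eta_j-\eta_i$ cannot vanish in $O_I$. When its rear member reached $\varepsilon$, both members were still below $S_1$. Hence $\eta_j-\eta_i$ has the sign of $\eta^0_j-\eta^0_i$. Lemma 1(c), applied to the pattern $\{i,j\}$, also gives $|\eta^0_j-\eta^0_i|>\hat L_{ij}$.

Call $(i_0,\dots,i_k)$, $k\ge0$, an *ascending chain* if $\eta_{i_0}<\dots<\eta_{i_k}$ and consecutive entries form active tight pairs. The values $\eta^0_{i_r}$ show that an ascending chain is a row, so $k\le M-1$. Moreover $k<m$, since otherwise its first $m+1$ entries would violate Lemma 1(c). Thus the chain is not blocked.

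It follows that the lower boundary term of $i_0$ and the upper boundary term of $i_k$ cannot both be active. If they were, the triangle inequality would give

$$g(i_0,\dots,i_k)\le\big|(\xi_{i_0},A_{i_0}(\xi_{i_0}))-(\xi_{i_k},B_{i_k}(\xi_{i_k}))\big|<\ell(i_0,\dots,i_k)+(2k+4)\varepsilon,$$

contrary to (E1).

Let $U_A$ be the set of last entries of ascending chains whose first entry has $\xi_i>S$ and $\omega_i^A>0$. Let $U_B$ be the set of first entries of ascending chains whose last entry has $\xi_i>S$ and $\omega_i^B>0$. By the preceding paragraph, these sets are disjoint, $\omega_i^B=0$ on $U_A$, and $\omega_i^A=0$ on $U_B$. Their members satisfy $\xi_i>S-M\Lambda\ge S_1+\Lambda$. Hence they have $\chi(\xi_i)=1$ and, by (3.1), $\kappa\nu_i\ge\Gamma v^*$.

Now sum the forces

$$f_i=\omega_i^A-\omega_i^B+\sum_{j\ne i}\big|V'(|\zeta_i-\zeta_j|-L_{ij})\big|\,\frac{\eta_i-\eta_j}{|\zeta_i-\zeta_j|}$$

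over $i\in U_A$. Pairs inside $U_A$ cancel. If an active tight pair has just one member in $U_A$, then that member is the upper one, and the contribution is non-negative. All other pair forces are bounded. The symmetric argument applies to $U_B$. Therefore, for some constant $C'$,

$$\sum_{\xi_i>S}(\omega_i^A+\omega_i^B)\le\sum_{i\in U_A\cup U_B}|f_i|+C'. \tag{5.2}$$

Finally, $|A_i'|,|B_i'|\le\sqrt p\,\Gamma$ and $f\operatorname{sat}(f)\ge(|f|-1)^+$. Inserting (5.2) into (5.1) gives $\dot H\le\sqrt p\,\Gamma v^*(n+C')$. □

**Proof of Theorem 2:** *Step 1: Forward completeness and (a).* We always have $|Y_i-\eta_i|\le\varepsilon/4$. If $\xi_i\ge S_0$, then (3.1) shows that each of

$$|x_i-\xi_i|,\qquad |A_i(x_i)-A_i(\xi_i)|,\qquad |B_i(x_i)-B_i(\xi_i)|$$

is at most $\varepsilon/4$. If $\xi_i\le S_1$, then $x_i\le S$ and $\eta_i=\eta_i^0$. In both cases $Y_i$ is at least $\varepsilon/2$ away from $A_i(x_i)$ and $B_i(x_i)$.

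For a pair of vehicles there are three cases.

- If $\xi_i,\xi_j\le S_1$, then Lemma 1(b) applies.
- If $\xi_i,\xi_j\ge S_0$, then $d_{ij}\ge|\zeta_i-\zeta_j|-\varepsilon/\sqrt2>L_{ij}+\varepsilon/4$.
- Otherwise $|x_i-x_j|\ge S_1-S_0-\tau v_{\max}=\Lambda$.

By (3.9),

$$\nu_i(0)e^{-t/\tau}\le\nu_i(t)\le\max\{\nu_i(0),v^*\},\qquad \kappa-|q_i(t)|\ge(\kappa-|q_i(0)|)e^{-v_{\max}t/h}.$$

While $\xi_i\le S_1$, the quantity $|q_i|$ is non-increasing. Afterwards $\nu_i\le v^*+\delta_0$. Hence

$$v_i(t)\le\max\{v_i(0),\ (v^*+\delta_0)/\cos\varphi\}<v_{\max}.$$

If $t_{\max}$ were finite, these estimates and Lemma 2 would confine the solution to a compact subset of $O_I$, which is impossible. Thus $t_{\max}=+\infty$. The bounds (3.10) follow directly from (3.8) and (3.9).

*Step 2: Where halting occurs.* Since $\dot\xi_i\ge\min\{v^*,\mu\xi_i^+\}$, either $\xi_i\le0$ for all time or $\xi_i\to+\infty$. Also, $x_i-\xi_i$ is bounded. Thus $w_0\notin Z_I$ exactly when all $\xi_i$ are positive at some time, which is an open condition.

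Let $w_0\in Z_I$, and let $N$ be the set of vehicles with $\xi_i\le0$ for all time. For $i\in N$, the function $\xi_i$ has a limit $\xi_i^\infty\le0$. The terms of $D_i$ that involve a vehicle outside $N$ tend to $+\infty$, and all other terms converge. Hence $a_i$ converges, and its limit must be zero. It follows that $D_i\to0$ and $v_i\to0$ for every $i\in N$.

Take $i\in N$ with $\xi_i^\infty$ maximal. Each of its following terms has limit at least $\varepsilon$, because $C_{ij}\subset\{a\ge\varepsilon\}$. Therefore one of its pattern terms tends to zero. This forces $\xi_i^\infty=0$ and $\Pi_\pi\to0$, and it places all members of $\pi$ in

$$J=\{j\in N:\xi_j^\infty=0\}.$$

In particular $J\neq\emptyset$, and the argument applies to every $i\in J$.

By Lemma 1(b), distinct $i,j\in J$ satisfy $|\eta_i-\eta_j|\ge L_{ij}+3\varepsilon$. Thus $\pi$ is not an unordered pair. Let $\mathcal T$ be the non-empty set of tuples $\sigma\in\mathcal B$ with entries in $J$ and $\Pi_\sigma\to0$. Their spans tend to zero and their lateral coordinates are constant, so $\Pi_\sigma=0$ for large $t$.

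For $i\in J$, every term of $D_i$ that does not come from $\mathcal T$ has a positive or infinite limit. With $r_i=-\xi_i\ge0$, we obtain for all large $t$

$$\dot r_i=-\mu\min_{\sigma\in\mathcal T,\ \sigma\ni i}\Big[r_i+c\big(\max_{j\in\sigma}r_j-r_i\big)\Big],\qquad i\in J. \tag{5.3}$$

*Step 3: Halting requires an exact tie.* Define

$$R=\min_{\sigma\in\mathcal T}\max_{j\in\sigma}r_j,\qquad \rho=\min_{j\in J}r_j.$$

These functions are Lipschitz, satisfy $R\ge\rho$, and tend to zero. At almost every time, each has the same derivative as any $r_j$ that equals it at that time.

Apply (5.3) to a rearmost member of a tuple that attains $R$. This gives $\dot R=-\mu R$. Applying it to a vehicle that attains $\rho$ gives $\dot\rho\le-\mu(\rho+c(R-\rho))$. Hence, for almost all large $t$,

$$\frac d{dt}(R-\rho)\ge\mu(c-1)(R-\rho)\ge0.$$

A non-negative, non-decreasing function with limit zero vanishes identically. So $R=\rho$ for all large $t$. At every sufficiently large integer time, the entries of some $\sigma\in\mathcal B$ therefore have the same value of $\xi$.

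This is impossible if $|I|\le m$. Otherwise, writing $\Phi_t$ for the closed-loop flow, we have

$$Z_I\subseteq\bigcup_{t\in\mathbb N}\ \bigcup_{\sigma\in\mathcal B}\Phi_t^{-1}\big(\{w\in O_I:\ \xi_i=\xi_j\text{ for all } i,j\in\sigma\}\big).$$

Each set in braces is a smooth submanifold of codimension $m$, and $\Phi_t^{-1}$ is locally Lipschitz. This proves (b).

*Step 4: Proof of (c).* The case $w_0\in Z_I$ was treated in Step 2. Let $w_0\notin Z_I$. Eventually all look-ahead points lie beyond $S$ and beyond the last change of every corridor. From then on $\nu_i\ge v^*-\delta_0>0$, $\nu_i\to v^*$, and (5.1) becomes

$$\dot H=-\sqrt p\,\kappa\sum_i\nu_if_i\operatorname{sat}(f_i).$$

Thus $H$ is bounded and each $f_i\operatorname{sat}(f_i)$ is integrable. The arguments of $V$ stay away from $\varepsilon$, and the velocities $\dot\zeta_i$ are bounded. Hence $f_i$ is bounded and Lipschitz in time, and Barbălat's lemma gives $f_i\to0$.

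By (3.9), $q_i\to0$. Therefore $\theta_i\to0$ and $v_i\to v^*$. A positive continuous function on $[0,+\infty)$ with a positive limit has a positive infimum. □

**Proof of Theorem 3:** By Lemma 1(a), $\xi$ solves $\dot\xi=a(\xi,\eta^0)$. This vector field is bounded and globally Lipschitz on $\mathbb R^n$. We use Liouville's formula for such fields (see [2]): the flow $\phi_t$ is bi-Lipschitz, and

$$\det D\phi_T(\xi)=\exp\int_0^T\operatorname{div}a(\phi_t(\xi))\,dt\quad\text{for almost every }\xi. \tag{5.4}$$

By Fubini's theorem, almost every trajectory spends zero time in the null set where $a$ is not differentiable or two coordinates coincide. We consider only such trajectories and times.

Increasing $\xi_i$ by $\delta$ decreases each term of $D_i$ by at most $2\delta$. Hence $\partial a_i/\partial\xi_i\ge-2\mu$ for all $i$.

Put $\Psi=\min_j(\xi_{(j)}+j\Lambda)$, so that $0\le\dot\Psi\le v^*$ almost everywhere. For initial positions in $E$,

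$$\Psi(T)-\Psi(0)\le(\varepsilon+n\Lambda)-(\Lambda-X)\le v^*(T-s).$$

Thus $\dot\Psi<v^*$ on a set of times of measure at least $s$.

At almost every such time, a vehicle $i$ that attains the minimum in $\Psi$ has $a_i<v^*$, and every vehicle ahead of it is at least $\Lambda$ ahead. Its following terms are therefore at least $\varepsilon$. So $D_i<\varepsilon$ is attained only by pattern terms.

The links of these patterns have span less than $\Lambda$, which makes $i$ their strictly foremost member. A small increase $\delta$ of $\xi_i$ then increases each of these terms by at least $(c-2)\delta$. Hence $\partial a_i/\partial\xi_i\ge\mu(c-2)$ at these times.

The integral in (5.4) is consequently at least $\mu(cs-2nT)$. The initial values $\xi(0)$ form a translate of $E$, and $\phi_T$ maps this translate injectively into $[-X,v^*T]^n$. The change-of-variables formula gives (3.11). □

## 6. Conclusions

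For vehicles that start upstream with a safety margin, on corridors that vary over a bounded stretch, halting is governed by the smallest blocked row. If there is no blocked row, a decentralized locally Lipschitz feedback with bounded inputs lets every such fleet pass. If the smallest blocked row has $m+1$ vehicles, the same construction confines halting to codimension $m$, and no local safe continuous strategy does better for all sub-fleets.

The design assumes exact measurements and a common speed set-point, and it makes no evasive lateral manoeuvres upstream of the gate. Its guaranteed release rate is that of a single file and requires a gain that grows with the fleet. It remains open whether the optimal codimension can be combined with a guaranteed flow proportional to the width of the bottleneck.

## References

[1] H. Alpert, M. Kahle and R. MacPherson, "Configuration Spaces of Disks in an Infinite Strip", *Journal of Applied and Computational Topology*, 5, 2021. arXiv:1908.04241.

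[2] L. Ambrosio and G. Crippa, "Continuity Equations and ODE Flows with Non-Smooth Velocity", *Proceedings of the Royal Society of Edinburgh A*, 144, 2014.

[3] R. Chandra, V. Zinage, E. Bakolas, P. Stone and J. Biswas, "Deadlock-free, Safe, and Decentralized Multi-Robot Navigation in Social Mini-Games via Discrete-Time Control Barrier Functions", arXiv:2308.10966.

[4] A. Dold, *Lectures on Algebraic Topology*, Springer, 1972.

[5] J. Gregoire, "Priority-Based Coordination of Mobile Robots", arXiv:1410.0879.

[6] J. Grover, C. Liu and K. Sycara, "The Before, During, and After of Multi-Robot Deadlock", arXiv:2206.01781.

[7] M. Jankovic and M. Santillo, "Collision Avoidance and Liveness of Multi-agent Systems with CBF-based Controllers", arXiv:2012.10261.

[8] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Two-Dimensional Cruise Control of Autonomous Vehicles on Lane-Free Roads", arXiv:2103.12205.

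[9] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Forward Completeness and Applications to Control of Automated Vehicles", arXiv:2307.11515.

[10] I. Karafyllis, D. Theodosis, M. Papageorgiou and M. Krstic, "From Road Congestion to Vehicle-Control Enabled Artificial Traffic Fluids", arXiv:2405.05558.

[11] D. E. Koditschek and E. Rimon, "Robot Navigation Functions on Manifolds with Boundary", *Advances in Applied Mathematics*, 11, 1990.

[12] L. Lamport, "Buridan's Principle", *Foundations of Physics*, 42, 2012, 1056–1066.

[13] M. Mendler and T. Stroup, "Newtonian Arbiters Cannot Be Proven Correct", *Formal Methods in System Design*, 3, 1993.

[14] R. Olfati-Saber, "Near-Identity Diffeomorphisms and Exponential ε-Tracking and ε-Stabilization of First-Order Nonholonomic SE(2) Vehicles", *Proceedings of the American Control Conference*, 2002.

[15] M. Papageorgiou, K.-S. Mountakis, I. Karafyllis, I. Papamichail and Y. Wang, "Lane-Free Artificial-Fluid Concept for Vehicular Traffic", *Proceedings of the IEEE*, 109, 2021.

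[16] G. Rostomyan, K. Savla and P. A. Ioannou, "A Coupled Control Barrier Function Approach to Deadlock-Free Multi-Robot Conflict Resolution", arXiv:2611.16218.

[17] H. Sinhmar, V. Srivastava and N. E. Leonard, "Neuromorphic Decision Dynamics for Deadlock-free Safe Navigation in Congested Environments", arXiv:2610.33271.
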